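# Approximate Model-Checking of Strategic Hyperproperties over Unrestricted Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperlogic HyperSt² compares several plays of a turn-based stochastic game, and it lets these plays share strategies. Its model-checking problem is undecidable, and the known algorithms bound the memory of the strategies. We remove this bound at the price of an arbitrarily small tolerance. We consider finite games with observable actions and *separated* formulas, in which each probability operator refers to one play and contains neither probability operators nor quantifiers. If such a formula has at most one alternation of strategy quantifiers, then the margin by which it holds or fails over history-dependent randomized strategies is computable to any precision. The game need not be stopping, and the formula may use any number of agents, any sharing of strategies, and Boolean combinations of polynomial comparisons. For ∃∀-formulas, finite memory suffices for the existential strategies, up to any positive error. With three alternations, the margin can no longer be approximated.

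## 1 Introduction

Many requirements on a strategy concern more than one play. A strategy is optimal if no other strategy does better against the same opponent. It keeps a secret if the same opponent sees similar behavior for both values of the secret. Gerlach, Löding and Ábrahám introduced the logic HyperSt² to express such *hyperproperties* of turn-based stochastic games [12].

They showed that model-checking HyperSt² is undecidable, and they recovered decidability by bounding the memory of all strategies. A memory bound, however, also weakens the opponent. A strategy that is optimal or secure in the bounded semantics may fail against an opponent who remembers a little more.

We ask whether one can keep unrestricted strategies and give up a small amount of numerical precision instead. In a stopping game this is easy, since all plays can be cut off at a computable depth. In a general game the agents can postpone the outcome indefinitely, and small rounding errors accumulate.

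**Example 1.** Agent 1 is secretly told to reach either $t$ or $t'$. It needs one strategy for each task. Agent 2 does not know the task, so it uses the same strategy in both plays. The following formula asks that both tasks succeed, and that agent 2 cannot make the probability of an event $o$ depend much on the task:
$$\forall \hat s\,\forall \hat s'\ \langle\!\langle 1\rangle\!\rangle_{\hat s}\,\langle\!\langle 1\rangle\!\rangle_{\hat s'}\,\|2\|_{\hat s,\hat s'}\ (\mathit{init}_{\hat s}\wedge \mathit{init}_{\hat s'})\Rightarrow$$
$$\mathbb P(\lozenge t_{\hat s})\ge 0.9\ \wedge\ \mathbb P(\lozenge t'_{\hat s'})\ge 0.9\ \wedge\ \big(\mathbb P(\lozenge o_{\hat s})-\mathbb P(\lozenge o_{\hat s'})\big)^2\le 0.01 .$$
Although the game has perfect information, agent 2 faces a statistical testing problem, for which more memory is useful. Our main theorem applies to this formula.

*Related Work.* Undecidability over unrestricted strategies is shared by the hyperlogics for MDPs [1,10] and by probabilistic strategy logic [2]. Gerlach et al. [13] decide linear comparisons between independent executions of an MDP, without quantifier alternation.

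For games, approximation algorithms have been designed for individual properties. Multi-objective queries can be approximated in stopping games [8], and conjunctions of reachability objectives in all two-player turn-based games [4]. The constrained existence of Nash equilibria is undecidable [20]. Its approximate version has been solved for stationary strategies [3] and, for unrestricted strategies, in concurrent stopping games [7]. The closest results to ours are [4] and [7]. In turn-based games, each of them treats one particular shape of separated ∃∀-formula, in which no universal strategy is shared between different plays.

Our notion of approximation follows δ-decidability [11]. Certifying probabilities by numbers promised along every branch goes back to Martin [16]. Our termination proof adapts Perron's method and the doubling of variables from the theory of viscosity solutions [9]. Perron's method over a restricted class of certificates appears in [17], and deterministic games with second-order behavior appear in [14]. Lemma 8 uses the Shapley–Folkman effect [18]. Our lower bound hides an automaton from an agent as in Berthon et al. [6].

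*Contributions.* All results concern separated formulas and finite turn-based games with observable actions.

Our main result is that the margin of every ∃∀- or ∀∃-formula is computable to any precision (Theorem 4). We know of no earlier result of this kind for a whole alternating fragment of a probabilistic strategy logic without a stopping assumption. The fragment contains the optimality and Nash formulas that motivate HyperSt² in [12]. The tolerance is necessary, because exact model-checking of this fragment is undecidable by [20]. Our algorithm searches for certificates, and we obtain no bound on its running time.

We also show that the margin of ∃∀∃∀-formulas cannot be approximated (Theorem 3). Some restriction on alternation is therefore necessary as well.

*Organization.* Sections 2 and 3 define the games and the fragment. Sections 4 and 5 solve two auxiliary synthesis problems on infinite trees. Section 6 presents the model-checking results, and Section 7 concludes. The appendices contain the full proofs.

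## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $x^+$ for the coordinatewise positive part. Vectors are compared coordinatewise.

**Definition 1.** A *turn-based stochastic game* (TSG) has agents $1,\dots,n$ and a finite set of states labeled with atomic propositions. Each state is owned by an agent or by *chance*, which we call agent $0$. Each state has two outgoing edges, numbered $0$ and $1$. The edges of a chance state carry positive rational probabilities.

Given a starting state, a *history* is a word $h\in\{0,1\}^*$, and its *children* are $h0$ and $h1$. A *strategy* of agent $g$ assigns a distribution on $\{0,1\}$ to every history owned by $g$, from every starting state. It is *pure* if it never randomizes, and *finite-memory* if a finite automaton reading the history determines the distribution. The *weight* of $h$ under a strategy is the product of the probabilities that this strategy gives to the choices of $g$ along $h$.

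Games with more actions and with probabilistic transitions are put in this form by adding intermediate states. Note that our strategies observe actions, whereas those of [12] read only states. The two models agree when distinct actions at a state have disjoint supports.

We use four standard facts.

- **Tarski** [19]. The first-order theory of the real field has effective quantifier elimination. Functions definable in it are called *semialgebraic*.
- **Kuhn** [5]. Every strategy is equivalent to a probability distribution over pure strategies, and conversely.
- **Alexandrov** [9, Theorem A.2]. A function is *semiconvex* if adding a multiple of $|y|^2$ makes it convex, and *semiconcave* if its negative is semiconvex. Such functions have a second-order Taylor expansion almost everywhere.
- **Jensen** (cf. [9, Lemma A.3]). Let $g:\mathbb R^m\to\mathbb R$ be locally semiconvex, and let $g(y)-p\cdot y$ attain its maximum for every $p$ in a cube. Then the set of all these maximizers is not a null set.

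For this form of the last fact, take nearby maximizers $y_1,y_2$ for $p_1,p_2$. For small $v$,
$$g(y_1)+p_1\cdot v-C|v|^2\le g(y_1+v)\le g(y_1)+p_2\cdot v+C|y_1-y_2|^2 .$$
Hence $p$ is a locally Lipschitz function of the maximizer, and such a function cannot map a null set onto a cube.

## 3 The Separated Fragment of HyperSt²

### 3.1 Syntax

A HyperSt² formula begins with quantifiers over state variables $\hat s$, each of which names a play. The quantifiers $\langle\!\langle A\rangle\!\rangle_R$ and $\|A\|_R$ choose strategies for the agents in $A$, existentially and universally respectively. The chosen strategies are used in all plays in $R$ and overwrite earlier choices there. Every probability operator must lie in the scope of a choice for each agent.

**Definition 2.** A formula is *separated* if each of its probability operators has the form $\mathbb P(\bigcirc\alpha)$ or $\mathbb P(\alpha\,\mathsf U\,\alpha')$, where $\alpha,\alpha'$ are Boolean combinations of atomic propositions of a single state variable.

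Outside the operators, the formula may use Boolean connectives, strategy quantifiers, and comparisons between polynomials in probabilities with rational coefficients. In particular, one comparison may involve many plays.

After pushing negations inward, we call a formula an *∃∀-formula* if no existential strategy quantifier lies in the scope of a universal one. The classes ∀∃ and ∃∀∃∀ are defined in the same way. State quantifiers are not restricted.

### 3.2 Semantics

**Definition 3.** The *margin* $\mathrm{val}(\mathcal G,\varphi)$ of a separated formula is defined inductively.

- The comparisons $f\ge f'$ and $f>f'$ have margin $f-f'$, and $f=f'$ has margin $-|f-f'|$.
- Other atoms have margin $1$ if true and $-1$ if false.
- Negation changes the sign, and conjunction takes the minimum.
- Existential quantifiers take the supremum, and universal quantifiers take the infimum.

Strategy quantifiers range over all strategies. A positive margin implies $\mathcal G\models\varphi$, and a negative margin implies $\mathcal G\not\models\varphi$. If the margin exceeds $-\varepsilon$ with $0<\varepsilon<1$, then $\mathcal G$ satisfies the formula $\varphi^\varepsilon$ obtained from the negation normal form by loosening every comparison by $\varepsilon$.

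## 4 Tracking Systems

The first auxiliary problem isolates the difficulty caused by infinite plays. A controller updates real registers by increments of mean zero, and it must keep them small on every branch of a tree. The increments may be arbitrarily small, so they cannot be rounded to a grid.

**Definition 4.** A *tracking system* of dimension $m$ has finitely many states, partitioned into linearly ordered *levels*. Each level is *accepting* or *rejecting*. There are finitely many transitions $t=(q,q_0,q_1,N,I,G,e_0,e_1)$, where

1. the levels of $q_0$ and $q_1$ are at most that of $q$;
2. $N$ is $[0,1]$ or a single rational point of it, and $I\subseteq\{1,\dots,m\}$;
3. $G:N\times\mathbb R^I\to\mathbb R$ is continuous, semialgebraic over $\mathbb Q$, and 1-Lipschitz in its second argument $a$, with $G\ge|a|_\infty-1$;
4. $e_j\in\mathbb Q^m$, and $e_j=0$ if $q_j$ is on the level of $q$.

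A *move* at $q$ consists of a transition from $q$, a distribution $\nu=(\nu_0,\nu_1)$ with $\nu_0\in N$, and a vector $a\in\mathbb R^I\subseteq\mathbb R^m$. Its *increments* and *charges* are
$$\Delta_0=\nu_1a,\qquad \Delta_1=-\nu_0a,\qquad c_j=|a|\,|\Delta_j|\ \ge|\Delta_j|^2 .$$

A *run* from $(q,x)$, where $x\in\mathbb R^m_{\ge0}$, labels all histories with states and matching moves. The registers start at $x$ and evolve by
$$x(hj)=(x(h)+\Delta_j+e_j)^+ .$$
The run is *accepting* if every branch ends up in an accepting level. It is *regular* if its tree of moves has finitely many distinct subtrees. For $\beta\ge0$, its *$\beta$-error* is
$$\sup_h\Big(\max\{|x(h)|_\infty,\ G(\nu_0,a)\text{ at }h\}+\beta\cdot(\text{sum of the charges on the path to }h)\Big).$$
Let $E_\beta(q,x)$ be the infimum of the $\beta$-errors of accepting runs. Let $E_{\rm reg}(q,x)$ be the infimum of the $0$-errors of regular accepting runs. We truncate both at $1$.

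**Theorem 1.** *Given a tracking system, a state $q$, a rational vector $x\ge0$ and rationals $\beta,\varepsilon>0$, one can compute a rational $e$ with $E_{\rm reg}(q,x)-\varepsilon\le e\le E_\beta(q,x)+\varepsilon$.*

*Proof (Sketch).* We treat one level at a time and enumerate certificates for upper and lower bounds. On a rejecting level, the lower certificates are semialgebraic potentials. If their supremum stayed below the optimum, then one of them could be raised above this supremum near a suitable contact point. The charges pay for the errors made in this step. See Appendix A. ∎

## 5 Inspection Systems

In the second problem, a designer labels the tree, and several observers then explore it. Each observer has a private mode which the designer does not see.

**Definition 5.** An *inspection system* has finitely many *controls*, grouped into linearly ordered *phases*, and finitely many transitions $(c,c_0,c_1,N)$. Here $N$ is as before, and the phases of $c_0,c_1$ are at most that of $c$. Child $j$ is *inner* if $c_j$ has the phase of $c$.

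Each phase has a finite, linearly ordered set of *modes*. A mode $q$ has a rational *limit payoff* $\lim(q)$ and a *type*, which is a set of controls. The mode is *free* at these controls and *random* at the others.

For each transition and each mode $q$ of its phase, there is a finite nonempty set of *options*. An option moves to child $j$ with a probability $p_j$ that is a rational affine function of $\nu$, and it enters a given mode $q_j$ of that child's phase. With the remaining probability it stops with a given rational payoff. It is *passive* if it can move to an inner child with $q_j=q$. We require:

- **(I1)** If an option can move to an inner child $j$, then $q_j\le q$ and $q_j$ has the type of $q$. If $q$ is random, then also $p_j\le\nu_j$.
- **(I2)** If $q$ is free, the passive options are exactly one for each inner child $j$, with $p_j=1$. If $q$ is random and some child is inner, there is exactly one passive option. It has $p_j=\nu_j$ and $q_j=q$ for inner $j$, and $p_j=\theta\nu_j$ with a constant $\theta\in[0,1]$ for a non-inner $j$.

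A *layout* labels the histories with controls, matching transitions and distributions $\nu$ with $\nu_0\in N$. It defines a countable MDP on pairs $(h,q)$. An observer who never stops receives the limit payoff of its final mode. Let $W_q(h)$ be the infimum of the expected payoff from $(h,q)$.

**Theorem 2.** *There is an algorithm that takes an inspection system, an initial control, rational thresholds $t_q$ for some modes of its phase, and a rational $\delta>0$, and behaves as follows.*

1. *It accepts if some layout has $W_q(\mathrm{root})\ge t_q$ for all these modes.*
2. *If it accepts, then some regular layout has $W_q(\mathrm{root})\ge t_q-\delta$ for all these modes.*

*Proof (Sketch).* The designer announces rounded lower bounds on the values $W_q$, and a tracking system records the rounding errors. The true values may fluctuate forever on exceptional branches. We subtract small supermartingales that become large on those branches. This bounds the number of announcements and the total charge on every branch. See Appendix B. ∎

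## 6 Model-checking

A tolerance alone does not make the separated fragment decidable.

**Theorem 3.** *No algorithm takes a TSG $\mathcal G$, a separated ∃∀∃∀-formula $\varphi$ and a rational $\varepsilon>0$, and computes $\mathrm{val}(\mathcal G,\varphi)$ within $\varepsilon$.*

*Proof (Sketch).* The first block chooses a word for a probabilistic automaton. The second labels the game tree with a run that the first cannot see. The last two blocks expose incorrect labelings. See Appendix D. ∎

With one alternation, a tolerance is enough.

**Theorem 4.** *Given a TSG $\mathcal G$, a separated ∃∀- or ∀∃-formula $\varphi$ and a rational $\varepsilon>0$, one can compute $\mathrm{val}(\mathcal G,\varphi)$ within $\varepsilon$. For ∃∀-formulas, the margin does not change if only the existential strategies are restricted to finite memory.*

*Proof (Sketch).* We make the universal strategies pure, and we describe the existential ones by a layout. An observer follows all plays at once and privately remembers which of them still share the current history.

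An observer can only test linear inequalities, and the outcomes available to the universal strategies need not form a convex set. We therefore divide these strategies into boundedly many classes, such that convex combinations within a class are nearly attainable. Linear tests for each class then suffice, and Theorem 2 applies. See Appendix C. ∎

**Corollary 5.** *Given a TSG $\mathcal G$, a separated ∃∀- or ∀∃-formula $\varphi$ and a rational $\varepsilon\in(0,1)$, an algorithm correctly reports either $\mathcal G\not\models\varphi$ or $\mathcal G\models\varphi^\varepsilon$.*

*Proof.* Compute the margin within $\varepsilon/3$ and compare the result with $-\varepsilon/2$. ∎

Theorems 3 and 4 leave one level of the alternation hierarchy undecided.

*Open Problem.* Can the margin of separated ∃∀∃-formulas be approximated?

## 7 Conclusion

In turn-based games with observable actions, separated HyperSt² formulas with one alternation can be checked up to any positive tolerance, with no memory bound and no stopping assumption. Decidability is lost if the tolerance is removed or if three alternations are allowed. Besides the case of two alternations, we leave open the complexity of the problem and its extension to hidden actions, concurrent games and ω-regular objectives.

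## A Tracking Systems (Theorem 1 from Section 4)

Notation introduced in an appendix is local to it. We may assume $\beta\le1$.

Call $U:\mathbb R^m_{\ge0}\to[0,1]$ *tame* if $U(x)\le U(y)+|(x-y)^+|$ for all $x,y$, and $U(x)=1$ whenever $|x|_\infty\ge1$. Tame functions are monotone and 1-Lipschitz. Replaying the moves of a run from another initial vector shows that $E_\beta(q,\cdot)$ and $E_{\rm reg}(q,\cdot)$ are tame.

### A.1 One level at a time

We use induction on the level. For a state $q$ on a lower level, compute sufficiently precise numbers $e_y$ for the points $y$ of a fine grid in $[0,1]^m$, and put
$$\tilde E(q,x)=\min\big\{1,\ \max\{|x|_\infty,\ \min_y(e_y+|(x-y)^+|)\}\big\}.$$
This function is tame and semialgebraic, and we can arrange that $E_{\rm reg}-\varepsilon/2\le\tilde E\le E_\beta+\varepsilon/2$.

From now on, $q$ ranges over the current level. A child of a move $\mu$ is *inner* if it stays on this level. Let $H(x,\mu)$ be the maximum of $|x|_\infty$, of $G(\nu_0,a)$, and of $\tilde E(q_j,(x+\Delta_j+e_j)^+)$ for the non-inner children. If $\mu$ and $\mu'$ differ only in their vectors $a$ and $a'$, then
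$$H(x,\mu')\le H(z,\mu)+|(x-z)^+|+|a-a'|. \tag{1}$$
Define
$$(\Phi_\beta U)(q,x)=\min\Big\{1,\ \inf_\mu\max\big\{H(x,\mu),\ \max_{j\text{ inner}}\big(U(q_j,(x+\Delta_j)^+)+\beta c_j\big)\big\}\Big\}.$$
This operator is monotone, and it preserves tameness and semialgebraicity.

A *partial run* is a run cut off where it leaves the level. If the level is rejecting, we require it to be finite, which by König's lemma is the same as leaving the level on every branch. Its *$\beta$-cost* is the supremum of $H$ plus $\beta$ times the accumulated charge.

Let $F_\beta(q,x)$ be the infimum of the $\beta$-costs. Let $F_{\rm fin}(q,x)$ be the infimum of the $0$-costs of those partial runs that unfold a finite graph labeled with states, register vectors and moves. We truncate both at $1$. Cutting and gluing runs gives
$$E_{\rm reg}-\varepsilon/2\le F_{\rm fin},\qquad F_\beta\le E_\beta+\varepsilon/2 .$$

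For rational $x$ and $e$, the statement $F_{\rm fin}(q,x)<e$ is semi-decidable: enumerate the finite graphs and apply Tarski's theorem. It remains to find a function $L$ such that
$$F_{\rm fin}\le L\le F_\beta,\quad\text{and the statement }L(q,x)>e\text{ is semi-decidable.}\tag{2}$$
Then the search for a rational $e$ with $F_{\rm fin}(q,x)<e$ and $L(q,x)>e-\varepsilon/2$ terminates, and it proves the theorem.

### A.2 Accepting levels

Let $L=\sup_n\Phi_\beta^n(0)$. The iterates are computable semialgebraic functions bounded by $F_\beta$. They are tame for $n\ge1$, so they converge uniformly, and $L=\Phi_\beta L$. Where $L<1$, the infimum over moves is attained, since $G$ bounds $a$. It remains to show $F_{\rm fin}\le L$.

Let $L(q,x)<1-\zeta$ with $0<\zeta<\beta/2$. For each $z\in[0,1]^m$ and each $q'$ with $L(q',z)<1$, fix an optimal move. Let $c(z)$ be the minimum of $1$ and the positive charges of the moves fixed at $z$. Finitely many open balls with centers $z$ and radii $\zeta c(z)$ cover the cube. To *round* a point is to replace it by the center of such a ball containing it.

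We build a partial run that maintains a virtual register vector and plays the move fixed for that vector. The virtual vector is rounded at the start and after every inner edge of positive charge. An edge of charge zero has increment zero.

Every rounding but the last is at most $\zeta$ times the next positive charge. After total charge $c$, the roundings therefore sum to at most $\zeta(c+1)$. The value of $L$ at the virtual vector is then at most $L(q,x)-\beta c+\zeta(c+1)<1$, so the construction can continue. Since $L\ge0$, it also follows that $c\le2/\beta$.

The true and virtual vectors differ by at most the sum of the roundings. Hence the $0$-cost is at most $L(q,x)+2\zeta(1+2/\beta)$. Only finitely many moves are used, so each branch has boundedly many positive charges, and only finitely many register vectors occur. Letting $\zeta\to0$ proves (2).

### A.3 Rejecting levels

Here $V:=F_{\rm fin}=\inf_n\Phi_0^n(1)$ is tame and satisfies $V\le\Phi_0V$.

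A *barrier* is a $[0,1]$-valued function $U$ with $U\le\Phi_\beta U$. Every barrier is at most $\inf_n\Phi_\beta^n(1)\le F_\beta$. Let $L$ be the supremum of all semialgebraic barriers, with real coefficients allowed. The statement $L(q,x)>e$ is semi-decidable, by enumerating defining formulas with parameters and applying Tarski's theorem. So (2) follows from the next lemma.

**Lemma 6.** $V\le L$.

*Proof.* Barriers are closed under maxima, and $\min\{1,|x|_\infty\}$ is a barrier. If $U$ is a barrier, then by (1) so is $\sup_{x'}\big(U(q,x')-|(x'-x)^+|\big)$. Hence $L$ is tame and is a uniform limit of semialgebraic barriers.

Suppose that $V-L=4\gamma>0$ at some point. We construct a semialgebraic barrier that exceeds $L$ somewhere. We choose positive constants $\theta,\kappa,\rho,r$ in this order, each sufficiently small in terms of everything fixed before it.

*Step 1: a contact point.* For $y\in\mathbb R^m$ let
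$$U(q,y)=\min_{w\ge0}\Big(L(q,(y-w)^+)+\frac{|w|^2}{\theta}\Big)=\min_{y'\ge0}\Big(L(q,y')+\frac{|(y-y')^+|^2}{\theta}\Big).$$
By the first expression, $U$ is monotone and 1-Lipschitz, and $U(q,y)=U(q,y^+)\le L(q,y^+)$. A minimizing $w$ satisfies $w\le y^+$ and $|w|\le\theta$. By the second expression, $U$ is semiconcave.

Put $\phi(z)=\sum_i(z_i/\theta)^4$. For $p\in[\kappa,2\kappa]^m$, maximize
$$V(q,x)-U(q,y)-\phi(x-y)-p\cdot y$$
over $q$, $x\ge0$ and $y\in\mathbb R^m$. The maximum exists, because $-p\cdot y=-p\cdot x+p\cdot(x-y)$. It is at least $3\gamma$. Every maximizer $(q^*,x,y)$ therefore satisfies
$$|x-y|_\infty\le2\theta,\qquad V(q^*,x)\ge U(q^*,y)+2\gamma. \tag{3}$$

Maximizing over $q$ and $x$ first leaves a locally semiconvex function of $y$. By Jensen's lemma we can choose $p$ and a maximizer such that $y$ avoids any prescribed null set. We arrange that

- no coordinate of $y$ is zero,
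- every $U(q,\cdot)$ has a second-order expansion at $y$, and
- states with the same value $U(q,y)$ have the same expansion.

The last condition holds almost everywhere, since two expansions agree at any density point of the set where the two functions agree.

Let $K=\{i:y_i>0\}$, and write $v_K$ for the vector $v$ with its other coordinates set to zero. Let $\xi=\nabla\phi(x-y)$. The gradient of $U(q^*,\cdot)$ at $y$ is $\xi-p$. Let $Y$ be its Hessian. Both vanish outside $K$. Monotonicity gives $\xi\ge p$, so for all $i$,
$$\xi_i\ge\kappa,\qquad x_i-y_i=(\theta^4\xi_i/4)^{1/3}>4\sqrt\kappa. \tag{4}$$
Let $R(v)=\phi(x-y+v)-\phi(x-y)-\xi\cdot v$. Maximality says that for all $q'$, $v$ and $v'$ with $x+v'\ge0$,
$$U(q',y+v)-U(q^*,y)\ \ge\ V(q',x+v')-V(q^*,x)+(\xi-p)\cdot v-\xi\cdot v'-R(v'-v). \tag{5}$$

*Step 2: a local potential.* Let $A$ be the set of states $q$ with $V(q,x)=V(q^*,x)$ and $U(q,y)=U(q^*,y)$. Choose $\rho$ such that $2\rho<y_i$ for $i\in K$, and such that the common expansion of these states has error at most $\beta|v|^2/4$ for $|v|\le2\rho$. Put $\tau=\beta r^2/8$ and
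$$B=\{z:z=z_K,\ |z-y^+|\le r\},$$
$$\psi(z)=U(q^*,y)+(\xi-p)\cdot u+\tfrac12u^{\mathsf T}Yu-\tfrac\beta2|u|^2+\tau,\qquad u=(z-y)_K .$$

*Claim.* For every $q\in A$, $z\in B$ and move $\mu$ at $q$, one of the following holds.

- (i) $H(z,\mu)\ge\psi(z)+\theta$.
- (ii) Some inner $j$ has $U(q_j,z+\Delta_j)+\beta c_j\ge\psi(z)+\tau$.
- (iii) Some inner $j$ has $q_j\in A$, $z+(\Delta_j)_K\in B$ and $\psi(z+(\Delta_j)_K)+\beta c_j\ge\psi(z)$.

Let $\zeta=\nabla\psi(z)$. Then $|\zeta-(\xi-p)|=O(r)$, and so $|\zeta_i-\xi_i|\le3\kappa$. We change the vector $a$ of $\mu$ to
$$a'=a\quad\text{if }|a|>\sqrt\kappa,\qquad\qquad a'_i=\frac{\zeta_i}{\xi_i}\,a_i\quad\text{if }|a|\le\sqrt\kappa .$$
This gives a legal move $\mu'$ with increments $\Delta'_j$. It satisfies $|a'-a|\le3\sqrt\kappa$ and $|\Delta'_j|\le4|\Delta_j|$.

Apply $V\le\Phi_0V$ to $\mu'$ at $(q,x)$. If $H(x,\mu')\ge V(q^*,x)$, then (1) and (3) give (i). Otherwise, some inner $j$ has $V(q_j,x+v')\ge V(q^*,x)$, where $v'=(x+\Delta'_j)^+-x$. We show that
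$$U(q_j,y+\Delta_j)-U(q^*,y)\ge(\xi-p-\zeta)\cdot\Delta_j-\tfrac\beta4c_j. \tag{6}$$

Suppose first that $|a|>\sqrt\kappa$. By (4) we have $y+v'\le(y+\Delta_j)^+$. So (5) with $v=v'$ bounds the left side of (6) from below by $-p\cdot v'$. Both $p\cdot v'$ and $(\xi-p-\zeta)\cdot\Delta_j$ are $O(\kappa)|\Delta_j|=O(\sqrt\kappa)c_j$, which gives (6).

Suppose now that $|a|\le\sqrt\kappa$. The increment $\Delta'_j$ vanishes outside $K$, and (4) gives $x_i>4\sqrt\kappa$ on $K$. Hence $v'=\Delta'_j$ and $\xi\cdot v'=\zeta\cdot\Delta_j$. The vector $d=\Delta'_j-\Delta_j$ satisfies $|d_i|\le(3\kappa/\xi_i)|\Delta_{j,i}|$. By (4),
$$R(d)=O\Big(\sum_i(\xi_i^{2/3}+d_i^2)\,d_i^2\Big)=O(\kappa^{2/3})\,|\Delta_j|^2 ,$$
with constants independent of $\kappa$. Now (5) with $v=\Delta_j$ gives (6).

If $|\Delta_j|\ge\rho$, the right side of (6) is at least $-\beta c_j/2$, since $r$ is small. Then
$$U(q_j,z+\Delta_j)+\beta c_j\ge U(q^*,y)-r+\beta\rho^2/2,$$
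and (ii) holds.

If $|\Delta_j|<\rho$, then $V(q_j,x)\ge V(q^*,x)-4\rho$. There are finitely many states, so for small $\rho$ this forces $V(q_j,x)\ge V(q^*,x)$. By (5) with $v=v'=0$, either $U(q_j,y)>U(q^*,y)$ or $q_j\in A$. In the first case (ii) holds, because $\rho$ and $r$ are small.

In the second case, we insert the expansion into (6) and obtain
$$\psi(z+(\Delta_j)_K)-\psi(z)=\zeta\cdot\Delta_j+\tfrac12\Delta_j^{\mathsf T}Y\Delta_j-\tfrac\beta2|(\Delta_j)_K|^2\ge-\beta c_j .$$
If $z+(\Delta_j)_K\in B$, this is (iii). Otherwise, monotonicity and the expansion give
$$U(q_j,z+\Delta_j)\ge\psi(z+(\Delta_j)_K)+\beta r^2/4-\tau=\psi(z+(\Delta_j)_K)+\tau,$$
and (ii) holds. This proves the claim.

*Step 3: a better barrier.* Let $w$ attain the minimum in $U(q^*,y)$, and let $L_1\ge L-\tau$ be a semialgebraic barrier. Put $L_2=L_1$ outside $A$, and for $q\in A$ put
$$L_2(q,z')=\max\big(\{L_1(q,z')\}\cup\{\psi(z)-|w|^2/\theta:\ z\in B,\ z\le z'+w\}\big).$$
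This function is semialgebraic, and it is at most $1$ by (3). We check the barrier inequality at a point where the maximum is attained by some $z\in B$.

- In case (i), we have $H(z',\mu)\ge H(z,\mu)-\theta$ by (1).
- In case (ii), we have $L_1(q_j,(z'+\Delta_j)^+)\ge U(q_j,z+\Delta_j)-|w|^2/\theta-\tau$.
- In case (iii), we have $z+(\Delta_j)_K\le(z'+\Delta_j)^++w$.

So $L_2$ is a barrier. But $L_2(q^*,y^+-w)\ge L(q^*,y^+-w)+\tau$, which contradicts the definition of $L$. ∎

## B Inspection Systems (Theorem 2 from Section 5)

Rescale all payoffs into $[0,1]$. Let $m$ be the total number of modes. Choose $\gamma\le\min\{\delta,1\}/(16m+13)$ with $1/\gamma$ an integer.

Consider the passive option of a random mode, with stopping payoff $s$ and a non-inner child $j$. Its *exit value* is $\theta W_{q_j}(hj)+(1-\theta)s$. This is the result of the option given that direction $j$ is drawn.

### B.1 The tracking system

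There is one register for each mode. A state $(c,b,\ell)$ consists of a control, a *floor* $b_q\in\gamma\mathbb Z\cap[-\gamma,1]$ for each mode of its phase, and a counter $\ell\in\{0,\dots,M\}$. The counter decreases exactly when the phase or $b$ changes.

A level is given by the counter, the phase and $b$, and levels are ordered by the counter first. A level is accepting if $b_q\le\lim(q)+\gamma$ for all its modes.

The transitions extend those of the inspection system by arbitrary floors $b^0,b^1$ at the children. The set $I$ consists of the modes of the phase that are random at $c$. We put $e_j=b-b^j$ if child $j$ has the same phase, and $e_j=(-2,\dots,-2)$ otherwise. The function $G$ is the maximum of $|a|_\infty-1$ and of the following quantities, in which the floors $b^j$ replace the values $W(hj)$:

- $b_q$ minus the expected result of the option, for every non-passive option of a mode $q$;
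- $b_q+\Delta_{j,q}$ minus the exit value, for every passive option of a random mode $q$ with a non-inner child $j$.

The bounds $M$ and $C$ are computed in B.3. We apply Theorem 1 with $\beta=\gamma/C$, precision $\gamma$ and $x=0$ to each state $(c,b,M)$ with the given control and $b_q\ge t_q-4\gamma$. We accept if some result is at most $6\gamma$.

### B.2 Soundness

If we accept, there is a regular accepting run of error at most $8\gamma$. It determines a regular layout. Put $X_q=b_q+x_q\in[b_q,b_q+8\gamma]$.

Fix a strategy of an observer. Follow the value of $X$ at its current history and mode, and use the payoff once it has stopped. On an inner edge, $X_q$ increases by at least $\Delta_{j,q}$. This increment has mean zero if $q$ is random, and it is zero if $q$ is free. The bound on $G$ shows that a non-passive option, or a non-inner direction of a passive option, loses at most a further $16\gamma$ in expectation.

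Hence $X$ plus $16\gamma$ times the number of mode changes and stops is a bounded submartingale. There are at most $m$ such events. If the observer stays in $q$ forever, then eventually $X_q\le\lim(q)+9\gamma$. Its expected payoff is therefore at least $t_q-(16m+13)\gamma\ge t_q-\delta$.

### B.3 Completeness

Fix a layout that meets the thresholds. A *block* is a maximal connected set of histories with the same phase. We treat each block and each type separately.

Consider families $X_q(h)\in[0,1]$ indexed by the modes of this type and the histories of this block. Call such a family *sound* if $X_q(h)$ is at most the expected result of every option, where inner children are evaluated by $X$ and other children by $W$. The family $W$ is sound.

Call $Y\ge0$ *superharmonic* if $Y(hj)\le Y(h)$ for inner $j$ at free histories, and $\sum_{j\text{ inner}}\nu_jY(hj)\le Y(h)$ at random histories. By (I1), if $X$ is sound and $Y$ is superharmonic, then $(X_q-Y)^+$ is sound.

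*Step 1: limit payoffs on every branch.* Call $h$ *$q$-high* if $W_q(h)>\lim(q)+\gamma$. The value $W$ is at most the conditional expected payoff of any observer strategy, and this expectation converges to the payoff by Lévy's law. So an observer who plays passively remains forever at $q$-high histories of the block with probability zero.

The pure passive strategies form a compact space. By Dini's theorem, the probability of remaining at such histories for $t$ steps tends to zero uniformly over these strategies. For each pair $(h,q)$ choose $t(h,q)$ such that these probabilities, taken from $h$ and summed over all pairs, are at most $\gamma/2$. *Mark* the endpoint of every $q$-high path of length $t(h,q)$ from $h$ in the block.

Let $P(h)$ be the supremum, over passive strategies, of the probability of reaching a marked history from $h$. It is superharmonic, and it is at most $\gamma/2$ at the root of the block. So $W'_q=(W_q-P)^+$ is sound. A branch that is eventually $q$-high contains infinitely many marked histories. Thus on every infinite branch of the block,
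$$W'_q\le\lim(q)+\gamma\quad\text{infinitely often.}\tag{7}$$

*Step 2: bounded fluctuation on every branch.* Fix $q$ and write $w=W'_q$. At a history with an inner child, let $w^j=w(hj)$ for inner $j$.

If $q$ is random, let $w^j$ be the exit value for a non-inner $j$, and let $a=w^0-w^1$. If $q$ is free, let $a=0$ and consider only inner children. Define $\Delta_j$ and $c_j$ from this scalar $a$. Soundness gives $w^j=w(h)+\Delta_j+d_j$ with $d_j\in[0,1]$.

Put $\gamma'=\gamma/(14m)$. Let $\tilde w$ equal $w$ at the root of the block, and reset it to $w$ whenever the two differ by at least $\gamma'$. Put
$$\Theta=2w^2+2\tilde ww-\tilde w^2+3w\in[-1,6].$$
Let $Z_q$ start at $7-\Theta$ and have the increments
$$c_j-2\Delta_j^2-(4w(h)+2\tilde w(h)+3)\,\Delta_j .$$
These have mean zero under $\nu$, and the two increments differ by at most $12|a|$. Let $s_j$ be the size of the reset at child $j$, or zero if there is none. A direct calculation shows that $T_q=Z_q+\Theta-7$ starts at $0$ and has the increments
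$$c_j+s_j^2+d_j\,(4w^j-2d_j+2\tilde w(h)+3)\ \ge\ c_j+s_j^2. \tag{8}$$
In particular $Z_q\ge T_q+1\ge1$, also at a non-inner child. So $Z_q$ is superharmonic.

Let $Y=\gamma'\sum_qZ_q$, summed over the modes of the type and frozen as soon as $Y\ge1$. Put $X_q=(W'_q-Y)^+$. This family is sound and satisfies (7). At the root of the block, $X_q\ge W_q-\gamma$. Once $Y$ is frozen, $X=0$.

Before that, $\sum_qT_q\le1/\gamma'$. By (8), this bounds both the charges and the number of resets on every branch. Cut a branch at every reset, at every step where $\sum_qT_q$ passes an integer, and where $Y$ is frozen. The number of pieces is computably bounded. Within a piece, $X_q$ varies by at most $(7m+3)\gamma'<\gamma$.

*Step 3: the run.* At the root of a block, and whenever $X_q$ leaves $[b_q,b_q+3\gamma]$, choose the floor $b_q$ with $X_q-b_q\in[\gamma,2\gamma)$. Each floor changes at most once per piece. A branch meets boundedly many blocks, so this gives the bound $M$.

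At a random history with an inner child where $Y$ is not yet frozen, let $Y^j$ be the value of $Y$ after direction $j$. Put $X_q^j=(w^j-Y^j)^+$ and play $a_q=X_q^0-X_q^1$. Elsewhere play $a_q=0$.

Up to a computable factor, the charges of these moves are bounded by the sum of the charges in Step 2. The step at which $Y$ is frozen adds at most $m$. This gives a computable bound $C\ge1$ on the total charge of a branch.

On inner edges, $X_q(hj)\ge X_q(h)+\Delta_{j,q}$. By induction, $x_q\le X_q-b_q\le3\gamma$ for the modes of the current phase, and all other registers are zero. In a non-inner direction of a passive option, $X_q(h)+\Delta_{j,q}$ is at most the exit value. Together with soundness, and with $b_q\ge W_q-4\gamma$ at roots of blocks, this gives $G\le4\gamma$.

The run is accepting by (7), and its $\beta$-error is at most $5\gamma$. Hence the algorithm accepts. ∎

## C One Alternation (Theorem 4 from Section 6)

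### C.1 Normal form

By negation, it suffices to treat ∃∀-formulas. State quantifiers are finite minima and maxima, so we fix the starting states. We give each strategy quantifier its own variables, one per agent, and pull the quantifiers to the front. A *play* now consists of a starting state and a variable for each agent.

We let chance select the starting state, record it in the state, and scale the payoffs to compensate. We also record whether each path formula is already true, already false, or pending. The margin then takes the form
$$\sup_\sigma\inf_\tau f(u(\sigma,\tau)),\qquad u(\sigma,\tau)=\sum_{i=1}^k\mathbb E_i[r_i(\infty)].$$
Here $\sigma$ and $\tau$ assign strategies to the existential and universal variables, and $\mathbb E_i$ refers to play $i$. Each $r_i$ maps states to $\mathbb Q^d$ and changes boundedly often along a path. The argument $\infty$ denotes the limit along the path. After clamping its arguments and rescaling, $f$ is a computable 1-Lipschitz function.

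*Pure universal strategies.* Fix $\sigma$ and $\tau$. By Kuhn's theorem, we can sample $N$ independent pure strategies for each universal variable and replace its strategy by their uniform mixture. The outcome of each play becomes an average of bounded, unbiased terms. Two terms are independent unless they share a sample, which holds for at most a fraction $n/N$ of the pairs.

So some sample changes $u$ by only $O(N^{-1/2})$, with a computable constant independent of $\sigma$ and $\tau$. We replace each universal variable by $N$ pure ones, and each play by the corresponding average of plays. From now on $\tau$ is pure.

Adding unused variables, we assume that each agent $g\ge1$ has exactly $\ell\ge1$ existential variables. Let $A_i$ consist of chance and the agents that are existential in play $i$. From here on, constants in $O(\cdot)$ are computable from this instance. Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and put $\eta=\varepsilon^2$.

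### C.2 Sketches

We define the controls and transitions of an inspection system, and we call its layouts *sketches*. A control consists of a game state and a phase. A phase consists of

- a bounded counter, which decreases whenever the phase changes;
- the current values of all $r_i$;
- a set $L\subseteq\{0,\dots,n\}$ of *light* agents;
- a number $\hat w_g\in\varepsilon\eta\mathbb Z\cap[\eta,1]$ for each $g\notin L$;
- a number $\hat y_v\in\frac\varepsilon4\mathbb Z\cap[0,\ell]$ for each existential variable $v$;
- a *tag* from a finite set, which is specified in C.4.

Transitions follow the game, and chance states use their given probabilities. Initially $L=\emptyset$. At a history owned by $g$, the set $L$ can change only by gaining $g$. Finally, we require:

**(S)** If the owner $g$ is not light and one child is inner, then $g$ is light at the other child.

The distributions $\nu$ of a sketch form a strategy for each agent $g$. Let $w_g(h)$ be its weight. The sketch is *$\varepsilon$-valid* if the following hold.

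- **(V1)** Where $g\notin L$, we have $|w_g/\hat w_g-1|\le\varepsilon$. Where $g\in L$, we have $w_g\le(1+\varepsilon)\eta$.
- **(V2)** For each variable $v$ of $g$, we have $|\mathbb E[\hat y_v(\infty)]-1|\le\varepsilon$ whenever $g$ follows $\nu$ and all other agents, including chance, follow arbitrary strategies.

Let $\mu_i$ be the measure in which the agents in $A_i$ follow $\nu$ and the others follow their variables in play $i$. Let $\rho_i=r_i\prod_v\hat y_v$, with the product taken over the existential variables of play $i$. Put $\bar u(\tau)=\sum_i\mathbb E_{\mu_i}[\rho_i(\infty)]$.

**Lemma 7.**

(a) *For every $\sigma$ there is an $\varepsilon$-valid sketch with $|u(\sigma,\tau)-\bar u(\tau)|=O(\varepsilon)$ for all $\tau$. It has a computably bounded number of phase changes per branch, and it has $L=\{g:w_g<\eta\}$.*

(b) *For every $2\varepsilon$-valid sketch there is a $\sigma$ with the same estimate. If the sketch is regular, then $\sigma$ is finite-memory.*

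*Proof.* Call $y$ a *$g$-martingale* if $y(h)=\sum_j\nu_jy(hj)$ at histories owned by $g$, and $y(hj)=y(h)$ elsewhere. Suppose that each variable $v$ of $g$ has weight $y_vw_g$ for a bounded $g$-martingale $y_v$. Then
$$u(\sigma,\tau)=\sum_i\mathbb E_{\mu_i}\Big[r_i(\infty)\prod_vy_v(\infty)\Big].$$
In both parts it therefore suffices to obtain $\mathbb E|y_v(\infty)-\hat y_v(\infty)|=O(\varepsilon)$ for all measures in (V2).

(a) Let $w_g$ be the average of the weights $w_v$ of the variables of $g$. It is the weight of a strategy, which defines $\nu$. Then $y_v=w_v/w_g\in[0,\ell]$ is a $g$-martingale, where we keep the previous value if $w_g=0$.

Start with $\hat y_v=1$. Whenever $|y_v-\hat y_v|>\varepsilon/2$, reset $\hat y_v$ to the nearest grid point. Between resets, $y_v$ moves by at least $\varepsilon/4$. By orthogonality of martingale increments, the expected number of resets is at most $16\ell^2/\varepsilon^2$. We stop resetting after $32\ell^3/\varepsilon^3$ resets. Markov's inequality gives $\mathbb E|y_v(\infty)-\hat y_v(\infty)|\le\varepsilon$, and hence also (V2).

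Define $L$ as stated, and obtain $\hat w_g$ by rounding $w_g$ down. These data change boundedly often, since $w_g$ decreases along branches. If the owner $g$ is light at neither child, we decrease the counter at both, which ensures (S). In that case $w_g$ drops by at least $\eta$ in both directions, so this too happens boundedly often.

(b) Let $\omega(h)$ be the infimum of $\mathbb E[\hat y_v(\infty)]$ over the strategies in (V2), started at $h$. It satisfies $\omega(h)=\sum_j\nu_j\omega(hj)$ at histories of $g$, and $\omega(h)=\min_j\omega(hj)$ elsewhere.

Let $v$ choose $j$ with probability $\nu_j\omega(hj)/\omega(h)$, or with probability $\nu_j$ if $\omega(h)=0$. Its weight is $y_vw_g$ for a $g$-martingale $y_v\ge0$ that starts at $1$. By induction, $\omega(\mathrm{root})\,y_v\le\omega$. So $y_v$ is bounded, and Lévy's law gives $\omega(\mathrm{root})\,y_v(\infty)\le\hat y_v(\infty)$ almost surely. Both sides have expectation within $2\varepsilon$ of $1$. Hence $\mathbb E|y_v(\infty)-\hat y_v(\infty)|\le6\varepsilon$.

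Finally, $\omega(h)$ depends only on the subtree at $h$, so a regular sketch yields finite-memory strategies. ∎

*Observers for validity.* For (V2) we use two observers per variable $v$ of $g$. They are random at the controls of $g$ and free elsewhere. They never stop, and their limit payoffs are $\hat y_v$ and $-\hat y_v$.

For (V1) we use two observers per agent $g$, with the convention $\hat w_g=\eta$ when $g\in L$. They are random at the controls of $g$ while $g\notin L$, and free otherwise. At every step they may stop with payoff $1/\hat w_g$ and $-1/\hat w_g$ respectively, and these are also their limit payoffs. Alternatively they pick a child $j$. If free, they move there. If random, they move there with probability $\nu_j$ and otherwise stop with payoff $0$. The first observer may not pick a child at which $g$ is light.

The value of the first observer is the infimum of $w_g/\hat w_g$ over the histories where $g$ is not light. The value of the second is $-\sup w_g/\hat w_g$. Condition (I2) follows from (S). So $\varepsilon$-validity is expressed by the thresholds $1-\varepsilon$ and $-1-\varepsilon$ for each pair of observers.

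### C.3 Groups and patterns

Fix a $2\varepsilon$-valid sketch. Each $\tau$ assigns a *group* $J(h)$ of plays to every history. The root has all plays. At a history owned by $g$, child $j$ receives the plays of $J(h)$ in which $g$ is existential, together with those whose variable for $g$ chooses $j$. There is one exception. If $g$ becomes light at this child, and the child receives a play in which $g$ is universal, then we *delete* from it the plays in which $g$ is existential.

All plays $i$ of a group thus have the same set $A_i\cap L$. We write $F=L\setminus A_i$ for the light agents that are universal in the group. For $i\in J(h)$ we have $\mu_i(h)=\prod_{g\in A_i}w_g(h)$. Define
$$u'(\tau)=\lim_{t\to\infty}\sum_{|h|=t}\ \sum_{i\in J(h)}\mu_i(h)\rho_i(h).$$

Consider the histories at which play $i$ is deleted because of agent $g$ and play $i'$. They form an antichain. At each of them $\mu_i(h)=w_g(h)\mu'(h)\le2\eta\mu'(h)$, where $\mu'$ is $\mu_i$ with $g$ following its pure strategy from play $i'$. Their total probability is therefore at most $2\eta$. Hence
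$$|u'(\tau)-\bar u(\tau)|=O(\eta). \tag{9}$$

A history is *heavy* if its group is nonempty and $F=L$. At any other history, $\mu_i(h)\le2\eta$ for all $i\in J(h)$. The heavy histories form a subtree that contains the root.

The *color* of a history is the pair of its phase and its group. If a child of a heavy history keeps its color, then the other child is not heavy. Indeed, if the owner $g$ is light, then $g\in F$ and the other group is empty. If $g$ is not light, then by (S) it is light at the other child, which receives only plays in which $g$ is existential.

We define the *pattern* of $\tau$ at a history recursively. A history that is not heavy has pattern $\bot$. From a heavy history, follow the children that keep its color. If this continues forever, the pattern is $\bot$. Otherwise it lists the colors and patterns of the two children of the last history reached.

Colors change boundedly often along a branch, so all patterns belong to a computable finite set. Let $U_\pi$ be the set of all $u'(\tau)$ such that $\tau$ has pattern $\pi$ at the root.

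### C.4 Patterns remove non-convexity

Fix a finite rational $\varepsilon$-net $\Lambda$ of the unit ball of $\mathbb R^d$ with $0\in\Lambda$. For a bounded set $K$, let $s_\lambda(K)=\inf_{z\in K}\lambda\cdot z$. For nonempty $K$ and $z$ of norm $O(1)$, separation gives
$$\max_{\lambda\in\Lambda}\big(s_\lambda(K)-\lambda\cdot z\big)=\operatorname{dist}(z,\operatorname{conv}K)+O(\varepsilon). \tag{10}$$

**Lemma 8.** *The sketch of Lemma 7(a) can be given tags from a computable finite set, with computably many changes per branch, such that for every $\pi$, each point of $\operatorname{conv}U_\pi$ is within $O(\varepsilon)$ of some $u'(\tau)$.*

*Proof.* Suppose that $h$ has group $J$. Let $K(h,J)$ be the closed convex hull of the contributions of the subtree at $h$ to $u'$, over all universal choices in that subtree. This set does not depend on tags. Its elements have norm $O\big(\sum_{i\in J}\prod_{g\in A_i}w_g(h)\big)$.

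For given $\tau$, call the non-heavy children of heavy histories the *frontier*. Let $K_\tau$ be the Minkowski sum of the sets $K(h,J(h))$ over the frontier, translated by the contributions of the infinite heavy branches. Then $u'(\tau)\in K_\tau$.

Every point of $K_\tau$ is within $O(\varepsilon)$ of some $u'(\tau')$. To see this, keep $\tau$ on the heavy histories. Below each frontier history, independently choose a random continuation whose mean contribution is arbitrarily close to the required summand. The masses $\sum_{i\in J(h)}\mu_i(h)$ on the frontier are at most $2k\eta$ each and sum to at most $k$. So the total variance is $O(\eta)=O(\varepsilon^2)$.

By (10), it now suffices to choose tags such that the pattern of $\tau$ determines every $s_\lambda(K_\tau)$ up to $\varepsilon$.

Divide the heavy subtree into *stretches*. These are the maximal paths on which $J$ and $L$ are constant and on which no history, except possibly the last, has two heavy children. Heavy histories have $\mu_i\ge\eta^{n+1}$ for $i\in J$, so an antichain of them has size at most $k\eta^{-n-1}$. The pair $(J,L)$ changes at most $k+n+1$ times per branch. Hence the number of stretches has a computable bound $D$ that does not depend on tags.

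For any set $J$ of plays, write $J^g=\{i\in J:g\in A_i\}$. Define
$$\Gamma_{J,\lambda}(h)=\sum s_\lambda\big(K(h'(1-j),J^{g})\big),$$
where the sum ranges over the edges from $h'$ to $h'j$ on the path to $h$, and $g$ is the owner of $h'$. Each term is $O(w_g(h')-w_g(h'j))$. So $\Gamma_{J,\lambda}$ has total variation $O(1)$ along every branch.

The tag stores the following numbers, with a sufficiently fine precision of order $\varepsilon/D$:

- all $\Gamma_{J,\lambda}(h)$ and all $w_g(h)$, each updated only when its error exceeds one grid step;
- all $s_\lambda(K(h^*,J))$, where $h^*$ is the most recent history at which $L$ grew.

These data change boundedly often along every branch, and (S) remains true.

The number $s_\lambda(K_\tau)$ is a sum of $O(D)$ terms of three kinds.

1. Each stretch contributes the difference of $\Gamma_{J,\lambda}$ between its two ends, with a limit if it is infinite. This accounts for the frontier children along it.
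2. Each frontier child $h$ of the last history of a stretch contributes $s_\lambda(K(h,J(h)))$. If $J(h)\ne\emptyset$, then $L$ grew at $h$.
3. Each infinite stretch contributes $\lambda\cdot\sum_{i\in J}\rho_i(\infty)\prod_{g\in A_i}w_g(\infty)$.

A stretch can end only where neither child keeps the color. So the pattern determines the stretches, the colors at their ends, and the colors of the children of their last histories. The phases in these colors determine all terms to the required precision. ∎

### C.5 Observers for outcomes

For each $\lambda\in\Lambda$ we add modes $(\lambda,J,\pi)$ to every phase. Here $J$ is a nonempty set of plays that agree on $A_i\cap L$, and $\pi$ is a pattern, which must be $\bot$ unless $F=L$. The mode is free at the controls owned by agents in $F$. Within a phase, modes are ordered by $|J|$ first.

An option chooses a direction for each universal variable of the owner $g$. This determines the groups $J_0,J_1$ of the children. We put
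$$p_j=\frac{|J_j|}{|J|}\cdot\begin{cases}1&\text{if }g\in F\text{ at }h,\\ \eta/(k\hat w_g(h))&\text{if }g\text{ enters }F\text{ at }hj,\\ \nu_j&\text{otherwise.}\end{cases}$$
With the remaining probability, the observer stops with payoff $0$.

We have $p_0+p_1\le1$. If $g\in F$, this holds because $J_0$ and $J_1$ partition $J$. If $g$ enters $F$ at $hj$, then $p_j\le1/k$, and $J_{1-j}\ne J$ gives $p_{1-j}\le1-1/k$. The remaining case is clear.

The observer also checks its pattern at heavy histories. If a child keeps the color, it keeps $\pi$, and its sibling receives $\bot$. Otherwise $\pi$ must list the colors of both children, which then receive the listed patterns. If it does not, the option is replaced by stopping with a large payoff $B$.

The limit payoff is $B$ if $\pi\ne\bot$. If $\pi=\bot$, it is
$$\frac{k}{|J|}\Big(\frac k\eta\Big)^{|F|}\sum_{i\in J}\frac{\lambda\cdot\rho_i}{\prod_{g\notin A_i\cup L}\hat w_g}. \tag{11}$$

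Condition (I1) holds because groups shrink and $F$ changes only with the phase. For (I2), note that an inner child keeps $J$ exactly when all universal plays of $J$ are sent to it. If $g\in F$, this gives $p_j=1$. Otherwise it gives $p_j=\nu_j$ and $p_{1-j}=\nu_{1-j}|J^g|/|J|$. In that case either $g$ is light and $J^g=J$, or the other child is not inner by (S).

Pure strategies of the observer correspond to the assignments $\tau$. Until a check fails, (V1) shows that it reaches $h$ with probability
$$(1+O(\varepsilon))\,\frac{|J|}k\Big(\frac\eta k\Big)^{|F|}\prod_{g\notin F}w_g(h).$$
The first factor is a product of at most $n$ ratios $w_g/\hat w_g\ge1/2$. At heavy histories the probability is therefore at least a computable $p_{\min}>0$.

Multiplying this probability by (11) gives $\sum_{i\in J}(1+O(\varepsilon))\,\mu_i(h)\,\lambda\cdot\rho_i(h)$. Now start the observer at the root with all plays and with pattern $\pi$. If $\tau$ has pattern $\pi$, its expected payoff is $\lambda\cdot u'(\tau)+O(\varepsilon)$. If not, it receives $B$ with probability at least $p_{\min}$, either at a heavy history or along an infinite heavy branch.

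Choose integers $R_0,R_1=O(1)$ such that $|u'|\le R_0$, and such that $R_1\ge2R_0$ bounds the expected absolute value of all payoffs other than $B$. Put $B=2R_1/p_{\min}$. The value $W_{\lambda,\pi}$ of this observer then satisfies
$$W_{\lambda,\pi}=s_\lambda(U_\pi)+O(\varepsilon)\ \text{ if }U_\pi\ne\emptyset,\qquad W_{\lambda,\pi}\ge R_1\ \text{ otherwise.}\tag{12}$$

### C.6 The algorithm

Take a counter bound large enough for Lemmas 7 and 8. Let $Z$ be a finite rational $\varepsilon$-net of the ball of radius $R_0$. For thresholds $t_{\lambda,\pi}\in\varepsilon\mathbb Z\cap[-R_1,R_1]$, put
$$\mathrm{score}(t)=\min_\pi\ \min_{z\in Z}\Big(f(z)+\max_{\lambda\in\Lambda}(t_{\lambda,\pi}-\lambda\cdot z)\Big).$$
For every initial control and every such $t$, run the algorithm of Theorem 2 with $\delta=\varepsilon$, the thresholds $t$, and the thresholds for $\varepsilon$-validity. Output the largest score $e$ among the accepted instances.

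Given any $\sigma$, take the sketch of Lemma 8, and round its values $\min\{W_{\lambda,\pi},R_1\}$ down to obtain $t$. This instance is accepted. Consider the term of the score for a pattern $\pi$.

If $U_\pi\ne\emptyset$, then by (10), (12) and the Lipschitz property, the term is at least $\inf_{\operatorname{conv}U_\pi}f-O(\varepsilon)$. By Lemma 8, this is at least $\inf_\tau f(u'(\tau))-O(\varepsilon)$. If $U_\pi=\emptyset$, the choice $\lambda=0$ gives the same bound, since $R_1\ge2R_0$. With (9) and Lemma 7(a), we obtain
$$e\ge\sup_\sigma\inf_\tau f(u(\sigma,\tau))-O(\varepsilon).$$

Conversely, the instance with score $e$ has a regular $2\varepsilon$-valid sketch with $W_{\lambda,\pi}\ge t_{\lambda,\pi}-\varepsilon$. Given any $\tau$, let $\pi$ be its pattern, and let $z\in Z$ be within $\varepsilon$ of $u'(\tau)$. By (12), $t_{\lambda,\pi}-\lambda\cdot z\le O(\varepsilon)$ for all $\lambda$. Hence $e\le f(u'(\tau))+O(\varepsilon)$. By (9) and Lemma 7(b), some finite-memory $\sigma$ satisfies
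$$\inf_\tau f(u(\sigma,\tau))\ge e-O(\varepsilon).$$

All constants are computable. Choosing first $N$ large and then $\varepsilon$ small proves both statements of Theorem 4. ∎

## D Three Alternations (Theorem 3 from Section 6)

We use the following result [15]. Given a probabilistic finite automaton with rational probabilities, it is undecidable whether some word is accepted with probability above $9/10$, under the promise that otherwise no word is accepted with probability above $1/10$.

Write the transitions as $\delta(q,a,r)$, where $r$ is uniform in $\mathbb Z_D$. Add a start letter that resets the automaton, and an end letter that leaves its state unchanged.

A *label* is a pair $(q,f)$ of an automaton state and a shift $f\in\mathbb Z_D$. It is *accepting* if $q$ is. Let $m$ be the number of labels. A *defect* is a tuple $(b,\ell,a,r,\ell')$ with $b\in\{0,1\}$, $\ell=(q,f)$, $\ell'=(q',f')$ and $q'\ne\delta(q,a,r+f)$. Let $N\ge1$ bound the number of defects, and put $s=1/(20NDm)$.

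*The game.* On the *main line*, agent 1 plays the start letter, continues with ordinary letters, and may finish with the end letter. After each letter, chance draws $r\in\mathbb Z_D$. A *position* is a history of the main line after some number of these rounds.

At a position of parity $b$, first an agent $C_b$ and then an agent $T_b$ may stop the game. If $T_b$ stops it, agent 2 announces a label. The terminal state records who stopped, the label, and the last pair $(a,r)$. The game also ends if nobody stops at the position after the end letter.

A strategy of agent 2 assigns a random label to each position, and agent 1 never sees these labels. A strategy of a stopping agent is a randomized stopping time on the main line. Such times are independent given the main line.

*The formula.* The four blocks quantify

1. existentially, a strategy of agent 1;
2. universally, a strategy of agent 2;
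3. existentially, strategies $\alpha_0,\alpha_1$ of $T_0,T_1$, and an *idle* strategy for each of the four stopping agents;
4. universally, a strategy $\theta$ of $C_b$ for each defect with parity $b$.

Each probability below refers to the play in which the named stopping times are used and the other stopping agents are idle. The formula requires that the idle strategies together stop with probability $0$, and that (A) or (D) holds.

- **(A)** With $\alpha_0$ and $\alpha_1$, an accepting label is announced after the end letter with probability at least $1/4$.
- **(D)** For some defect, with $\alpha=\alpha_b$ and $\alpha'=\alpha_{1-b}$,
$$\Pr(\alpha<\infty,\text{ label }\ell)\ge s,\qquad \Pr(\alpha'<\alpha)\le0,$$
$$\Pr(\alpha'<\theta,\text{ last pair }(a,r),\text{ label }\ell')\ge s\Pr(\alpha<\theta).$$

All these events are reachability events of single plays, so the formula is separated.

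*Some word is accepted with probability above $9/10$.* Let agent 1 play this word, and fix any strategy of agent 2. At each position select a label that is announced with probability at least $1/(2m)$. We can do so while selecting an accepting label only if the accepting labels together have probability at least $1/2$. Let the idle strategies never stop.

Along the main line, the shifted draws $r+f$ are independent and uniform. Suppose that the selected labels contain a defect with probability at most $1/10$. Then the last selected label is accepting with probability at least $8/10$, and stopping at the last position satisfies (A).

Otherwise some defect occurs with probability at least $1/(10N)$. Let $\alpha$ be the first position of parity $b$ whose selected label is $\ell$, whose next letter is $a$, and whose $(a,r)$-successor has selected label $\ell'$. Let $\alpha'=\alpha+1$.

The first two inequalities of (D) hold. By parity, $\alpha<\theta$ is equivalent to $\alpha'<\theta$. Given this event, the next draw is $r$ and the label $\ell'$ is announced with probability at least $1/(2Dm)\ge s$. So (D) holds for every $\theta$, and the margin is at least $0$.

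*No word is accepted with probability above $1/10$.* Fix a strategy of agent 1. Choose the shifts at all positions independently and uniformly, and compute the state components so that there is no defect. Given the main line, the shifted draws are independent and uniform. So an accepting label follows the end letter with probability at most $1/10$. Agent 2 fixes a choice of shifts for which this bound holds.

Put $\zeta=s^3/100$, and suppose that the third block achieves a margin above $-\zeta$. Then the idle strategies stop with probability below $\zeta$, and (A) fails by more than $\zeta$. So for some defect and all $\theta$, the inequalities (D) hold up to $3\zeta$, even if the idle strategies are replaced by never stopping.

Let $G$ be the set of positions labeled $\ell$, and let $\tilde\alpha$ be an independent copy of $\alpha$ on the same main line. Choose $\theta=\tilde\alpha+2$ if $\tilde\alpha$ stops in $G$, and $\theta=\tilde\alpha$ otherwise.

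If $\alpha'<\theta$, then either $\alpha'<\tilde\alpha$, or $\alpha'$ stops directly after a position in $G$. In the second case the last pair $(a,r)$ and the label $\ell'$ cannot both occur, since there is no defect. So the left side of the third inequality is at most $\Pr(\alpha'<\tilde\alpha)\le3\zeta$.

On the other hand, symmetry and conditional independence give
$$\Pr(\alpha<\theta)\ge\tfrac12\Pr(\alpha\text{ and }\tilde\alpha\text{ both stop in }G)\ge\tfrac12\Pr(\alpha\text{ stops in }G)^2\ge\tfrac12(s-3\zeta)^2 .$$
Hence $s(s-3\zeta)^2/2\le6\zeta$, which is false. The margin is therefore at most $-\zeta$.

Computing the margin within $\zeta/3$ would distinguish the two cases. ∎
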